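\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title[Sandpile groups and the $p$-shrunken dual rectangle]
{Sandpile groups of the ROC-curve graphs.\\
Harmonic functions modulo $p$ and the $p$-shrunken dual rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Gr(k,n)$ be the graph of binary words of length $n$ with $k$ ones, joined by
neighbor transpositions. Chervov et al.\ regard the $k\times(n-k)$ rectangle as
its holographic dual. We ask what the rectangle says about the graph modulo a
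prime $p$. We prove that the space of harmonic functions modulo $p$ has dimension
at least the number of lattice paths in the rectangle shrunk $p$ times. Hence, for
every fixed $p$, the $p$-rank of the sandpile group of
$Gr(\lfloor n/2\rfloor,n)$ grows exponentially with $n$. The proof uses transfer
matrices of the Heisenberg spin chain that exist only in characteristic $p$.

We also give an upper bound valid for all primes, and we compute the $2$-rank
exactly for all $k$ and $n$. The $2$-rank depends on the order of $2$ modulo the
odd part of $n$, involves moments of Kloosterman sums, and is not eventually
quasi-polynomial in $n$ for any fixed $k\ge3$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A duality is most useful when it computes something it was not designed to
compute. Chervov et al.\ \cite{CP4} propose that Cayley and Schreier graphs of
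$S_n$ are dual to planar polygons. Their basic example is the Schreier graph
$Gr(k,n)$ of $S_n/(S_k\times S_{n-k})$ with neighbor transpositions. Its vertices
are the monotone lattice paths (ROC curves) in a $k\times(n-k)$ rectangle, and the
distance between two paths is the area between them. They list the sandpile group
of this graph as unknown. We show that the rectangle accounts for an
exponentially large part of this group at every prime.

\textbf{Brief outline of the main ideas.}
\textbf{(1)} The $p$-rank of the sandpile group counts harmonic functions modulo
$p$, that is, zero-energy states of the XXX spin chain in characteristic $p$.
\textbf{(2)} In characteristic $p$ the chain has symmetries that create $p$
particles at once.
\textbf{(3)} After an integrable deformation, these symmetries treat a block of
$p$ sites as a single site. This shrinks the rectangle $p$ times.
\textbf{(4)} For $p=2$ the chain consists of free fermions, and all harmonic
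functions can be counted.

\subsection{Main question and results}

Let $1\le k\le n-1$. The vertices of $Gr(k,n)$ are the words in $\{0,1\}^n$ with
$k$ ones, and the edges are the swaps $01\leftrightarrow10$ of neighboring
letters. The wrapped graph $Gr^{\mathrm{aff}}(k,n)$, $n\ge3$, also allows the swap
of the first and last letters. Let $\Delta$ be the Laplacian of $Gr(k,n)$ and
$K(k,n)$ its sandpile group. The order of $K(k,n)$ is the number of spanning
trees. For a prime $p$ put
\[
h_p(k,n)=\dim_{\FF_p}\ker(\Delta \bmod p)=1+\dim_{\FF_p}K(k,n)/pK(k,n).
\]
Our question is: \emph{how many harmonic functions does $Gr(k,n)$ have modulo $p$,
and can they be seen on the dual rectangle?}

\begin{thm}[$p$-shrinkage]\label{thm:main}
Let $p$ be a prime, $\alpha=\lfloor k/p\rfloor$ and
$\beta=\lfloor (n-k)/p\rfloor$. Then
\[
\binom{\alpha+\beta}{\alpha}\ \le\ h_p(k,n)\ \le\
\frac{1}{\max(k,n-k)+1}\binom nk .
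\]
The lower bound also holds for $Gr^{\mathrm{aff}}(k,n)$.
\end{thm}

The left side is the number of lattice paths in the $\alpha\times\beta$ rectangle.
The right side is the Catalan number when $n=2k$.

For $p=2$ we have an exact answer. Write $n=\nu m$ with $\nu$ a power of $2$ and
$m$ odd, and put $\mu=(n-\nu)/2$. Let $\zeta\in\overline{\FF}_2$ be a primitive
$m$-th root of unity, let $\theta_s=\zeta^s+\zeta^{-s}$, and put
\[
z(k,n)=\#\Bigl\{S\subset\{0,\dots,n-1\}:\ |S|=k,\ \sum_{s\in S}\theta_s=0\Bigr\}.
\]
Put $\varepsilon_i=0$ if $\nu=1$ or $i$ is odd. For $\nu\ge2$ put
$\varepsilon_{2j}=(\nu-1)\binom{\nu/2}{j}$ if $j$ is even, and
$\varepsilon_{2j}=\binom{\nu/2}{j}$ if $j$ is odd.

\begin{thm}[The prime $2$]\label{thm:two}
For all $k$ and $n$,
\[
2\nu\,h_2(k,n)=z(k,n)+\sum_{i+2j=k}\binom{\mu}{j}\binom{\nu}{i}
+2\sum_{i+4j=k}\binom{\mu}{2j}\varepsilon_i .
\]
\end{thm}

\subsection{List of contributions}

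\begin{itemize}
\item \textbf{Exponential $p$-rank for every prime.} By Theorem~\ref{thm:main},
$h_p(\lfloor n/2\rfloor,n)\ge c_p2^{n/p}/\sqrt n$ with $c_p>0$. This is the main
new phenomenon.

\item \textbf{Spanning trees.} The number of spanning trees of $Gr(k,n)$, and that
of $Gr^{\mathrm{aff}}(k,n)$, is divisible by $p^{\binom{\alpha+\beta}{\alpha}-1}$
for every $p$.

\item \textbf{Sharpness.} For $p=2$ and odd $n$ we determine when the lower bound
is an equality for all $k$. When $n$ is a power of $2$ the upper bound is sharp
within a factor of $2$, and within a factor $1+o(1)$ if $k=o(n)$. This gives the
minimal number of generators of $K(k,n)$ to the same accuracy
(Corollary~\ref{cor:sharp}).

\item \textbf{Arithmetic of the $2$-rank.} We find its exponential growth rate,
prove that it is not quasi-polynomial for $k\ge3$, and evaluate it in a case
governed by Kloosterman sums (Corollaries~\ref{cor:sharp}--\ref{cor:kl}).
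\end{itemize}

We do not determine the orders of the cyclic factors of $K(k,n)$, nor the exact
$p$-rank for odd $p$.

\subsection{Organization of the paper}

Section~\ref{sec:ex} gives examples. Sections~\ref{sec:lower} and~\ref{sec:upper}
prove Theorem~\ref{thm:main}, except for the lower bound for $Gr(k,n)$ at $p=2$.
That case is proved in Section~\ref{sec:two}, together with Theorem~\ref{thm:two}.
Background, and the published results that we quote, are collected in
Section~\ref{sec:back}.

\section{Simplest examples. Bethe strings close up modulo $p$}\label{sec:ex}

\textbf{Section outline.} We give two small examples and an informal reason for
the lower bound. Nothing in this section is used in the proofs.

\textbf{The graph $Gr(2,4)$.} This is a $4$-cycle with two pendant edges, so
$K(2,4)=\ZZ/4$ and $h_2(2,4)=2$. The $2\times2$ square shrinks to a unit square,
which carries two paths. Both bounds of Theorem~\ref{thm:main} equal $2$.

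\textbf{The graph $Gr^{\mathrm{aff}}(3,6)$.} Up to rotation, a vertex is given by
the cyclic sequence of gaps between its ones: $(1,1,4)$, $(1,2,3)$, $(1,3,2)$ or
$(2,2,2)$. The Laplacian sends a function with values $(A,B,C,D)$ on these four
classes to
\[
(2A-B-C,\ \ 4B-2C-A-D,\ \ 4C-2B-A-D,\ \ 6D-3B-3C).
\]
So $(0,1,-1,0)$ is a nonconstant harmonic function modulo $3$.

\textbf{Informal arguments.} In a suitable normalization, a magnon of rapidity $u$
has energy $\frac1{u+1}-\frac1u$. A bound state (a Bethe string) with rapidities
$u,u+1,\dots,u+p-1$ then has energy $\frac1{u+p}-\frac1u$. Modulo $p$ this vanishes
for every $u$. One therefore expects that $p$ particles can be added to a harmonic
function in many ways. The work lies in constructing such functions in the
presence of two boundaries, and in proving that enough of them are independent.

\section{The lower bound. Transfer matrices in characteristic $p$}\label{sec:lower}

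\subsection{Section outline}

We construct a matrix $X(\xi)-\kappa(\xi)$, polynomial in parameters
$\xi_1,\dots,\xi_n$, whose lowest-order term is a multiple of $\Delta$. We produce
vectors in its kernel for all $\xi$ and check their independence at one convenient
value of $\xi$. Looking at minors then gives the bound for $\Delta$.

\textbf{Related works.} The tools come from the theory of integrable chains. The
operator $T$ below is Sklyanin's double-row transfer matrix \cite{Skl}, and $X$ is
a reflecting version of Yang's scattering operator \cite{Yang}.
Lemma~\ref{lem:block} combines fusion \cite{KRS} with a characteristic $p$ version
of the averaging of cyclic $L$-operators \cite{BS,Tar}.

The analogy that guides us is with the complex XXZ chain at a root of unity. For
the periodic chain, complete strings go back to Baxter \cite{Bax}. Deguchi,
Fabricius and McCoy \cite{DFM} explained the resulting degeneracies by a loop
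algebra symmetry, and Korff \cite{Kor} studied them with cyclic auxiliary spaces.
Our wrapped bound is a modular counterpart of that degeneracy. For the open chain,
complete strings and extra degeneracies were found in \cite{GHNS,GN}. We know of no
earlier proof of an exponential multiplicity bound for the open chain outside the
free-fermion case, and of no application to sandpile groups.

\subsection{A deformation of the Laplacian and its symmetries}

Let $F=\overline{\FF}_p$ and $V=F^2$, with basis $\ket0,\ket1$. Put
$e_{ab}=\ket a\bra b$ and $\sigma=e_{10}$. Grade $V^{\otimes n}$ by the number of
ones. Its degree $k$ part is the space of $F$-valued functions on $Gr(k,n)$, and
\[
\Delta=\sum_{i=1}^{n-1}(1-P_i),
\]
where $P_i$ exchanges the tensor factors (``sites'') $i$ and $i+1$.

Let $W$ be the vector space with basis $w_a$, $a\in\FF_p$, and define
\[
E_{00}w_a=a\,w_a,\quad E_{11}w_a=-a\,w_a,\quad
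E_{01}w_a=w_{a+1},\quad E_{10}w_a=-a(a-1)\,w_{a-1}.
\]
These operators satisfy the relations
$[E_{ab},E_{cd}]=\delta_{bc}E_{ad}-\delta_{ad}E_{cb}$ of $\mathfrak{gl}_2$. Note
that $E_{01}$ is invertible, which cannot happen for a nonzero finite-dimensional
module in characteristic $0$. For a scalar $x$ define operators on
$V^{\otimes n}\otimes W$ by
\[
\Omega_i=\sum_{a,b}e_{ab}^{(i)}\otimes E_{ba},\qquad
L_i(x)=x+\Omega_i,\qquad R_i(x)=1+xP_i ,
\]
where $e^{(i)}_{ab}$ acts at site $i$. Thus $\bra a L(x)\ket b=x\delta_{ab}+E_{ba}$.

Let $P$ exchange two distinct sites $i,j$. The $\mathfrak{gl}_2$ relations give
$[\Omega_i,\Omega_j]=P(\Omega_i-\Omega_j)$. This implies the Yang--Baxter relation
\begin{equation}\label{eq:YB}
\bigl(1+(x-y)P\bigr)L_i(x)L_j(y)=L_i(y)L_j(x)\bigl(1+(x-y)P\bigr),
\end{equation}
since the two sides differ by
$(x-y)(\Omega_j-\Omega_i)+(x-y)P[\Omega_i,\Omega_j]=0$.

For $u\in F$ and $\xi=(\xi_1,\dots,\xi_n)$ define two operators on $V^{\otimes n}$
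and a scalar:
\begin{align*}
T(u;\xi)&=\Tr_W\bigl[L_n(u-\xi_n)\cdots L_1(u-\xi_1)\,
                     L_1(u+\xi_1)\cdots L_n(u+\xi_n)\bigr],\\
X(\xi)&=R_1(\xi_1+\xi_2)\cdots R_{n-1}(\xi_1+\xi_n)\,
        R_{n-1}(\xi_1-\xi_n)\cdots R_1(\xi_1-\xi_2),\\
\kappa(\xi)&=\prod_{j=2}^n(1+\xi_1+\xi_j)(1+\xi_1-\xi_j).
\end{align*}
The operator $X$ preserves degree, and $(X-\kappa)\ket{0^n}=0$. Expanding the
products gives
\begin{equation}\label{eq:lin}
X(\xi)-\kappa(\xi)=-2\xi_1\Delta+(\text{terms of degree at least $2$ in }\xi).
\end{equation}

\begin{lemma}\label{lem:comm}
$X(\xi)$ commutes with $T(u;\xi)$.
\end{lemma}

\begin{proof}
Let $s_i$ exchange $\xi_i$ and $\xi_{i+1}$. Applying \eqref{eq:YB} once in each
half of $T$, we get
\begin{equation}\label{eq:exch}
R_i(\xi_i-\xi_{i+1})\,T(u;\xi)=T(u;s_i\xi)\,R_i(\xi_i-\xi_{i+1}).
\end{equation}
Next, $T$ is even in its first parameter, because
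$L_1(u-\xi_1)L_1(u+\xi_1)=L_1(u)^2-\xi_1^2$. It is also even in its last parameter.
Indeed, $T=\Tr_W[(L_n(u)-\xi_n)\,Y\,(L_n(u)+\xi_n)]$, where $Y$ does not act on site
$n$. The part odd in $\xi_n$ is $\xi_n\Tr_W[L_n(u)Y-YL_n(u)]$. It vanishes, since
$W$ is the only tensor factor on which both $L_n(u)$ and $Y$ act.

Now move the factors of $X$ through $T$ by \eqref{eq:exch}, starting with the
rightmost. The first $n-1$ factors change the parameters to
$(\xi_2,\dots,\xi_n,\xi_1)$, which we may replace by $(\xi_2,\dots,\xi_n,-\xi_1)$.
The other $n-1$ factors change these to $(-\xi_1,\xi_2,\dots,\xi_n)$, which we may
replace by $\xi$.
\end{proof}

Let $B(u;\xi)$ be the homogeneous component of $T(u;\xi)$ that raises degree by
$p$. It commutes with $X(\xi)$, because $X$ preserves degree. Define also operators
$G_i$ of degree $i$ by
\[
(1+t\sigma)^{\otimes n}=\sum_i t^iG_i .
\]
They commute with every $P_j$, and so with $X$. Hence, identically in $\xi$,
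\begin{equation}\label{eq:ker}
\bigl(X(\xi)-\kappa(\xi)\bigr)\,G_i\,B(u_1;\xi)\cdots B(u_j;\xi)\ket{0^n}=0 .
\end{equation}

\subsection{A block of $p$ sites behaves as one site}

Put $\wp(x)=x^p-x=\prod_{j\in\FF_p}(x+j)$. This polynomial is additive on commuting
arguments. Let $\Gamma\subset V^{\otimes p}$ be the space of vectors fixed by all
permutations of the sites. Let $\pi:V^{\otimes p}\to V$ send $\ket{0^p}$ to
$\ket0$, $\ket{1^p}$ to $\ket1$, and all other words to $0$.

\begin{lemma}\label{lem:block}
Let $M(x)$ be either of the products
\[
L_1(x)L_2(x+1)\cdots L_p(x+p-1),\qquad L_p(x)L_{p-1}(x+1)\cdots L_1(x+p-1).
\]
Then $M(x)$ preserves $\Gamma\otimes W$, and on this space
\[
\pi M(x)=(\wp(x)+\sigma)\,\pi ,
\]
where the right side acts as the identity on $W$. Also $(1+t\sigma)^{\otimes p}$
preserves $\Gamma$, and $\pi(1+t\sigma)^{\otimes p}=(1+t^p\sigma)\pi$ on $\Gamma$.
\end{lemma}

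\begin{proof}
By \eqref{eq:YB} with $x-y=-1$, for each $i<p$ we have $(1-P_i)M(x)=M'(1-P_i)$ for
some operator $M'$. So $M(x)$ preserves $\Gamma\otimes W=\bigcap_i\ker(1-P_i)$.

Since $F$ is infinite, $\Gamma$ is spanned by the vectors
$\varphi_s=(\ket0+s\ket1)^{\otimes p}$ with $s\in F^\times$. We have
$\pi\varphi_s=\ket0+s^p\ket1$, and as operators on $W$,
\begin{align*}
\bra{0^p}M(x)\varphi_s&=\prod_{j\in\FF_p}(x+j+E_{00}+sE_{10})
      =\wp(x)+\wp(E_{00}+sE_{10}),\\
\bra{1^p}M(x)\varphi_s&=\prod_{j\in\FF_p}\bigl(E_{01}+s(x+j+E_{11})\bigr)
      =s^p\bigl(\wp(x)+\wp(E_{11}+s^{-1}E_{01})\bigr).
\end{align*}
In the basis $w_0,\dots,w_{p-1}$ the matrix $E_{00}+sE_{10}$ is triangular, with
characteristic polynomial $\wp(y)$. The matrix $E_{11}+s^{-1}E_{01}$ is a diagonal
matrix plus a multiple of the cyclic shift, with characteristic polynomial
$\wp(y)-s^{-p}$. By Cayley--Hamilton, the two displayed operators are the scalars
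$\wp(x)$ and $s^p\wp(x)+1$. These are the coordinates of
$(\wp(x)+\sigma)\pi\varphi_s$.

The last claim follows from $(1+t\sigma)^{\otimes p}\varphi_s=\varphi_{s+t}$ and
$(s+t)^p=s^p+t^p$.
\end{proof}

If the whole chain were cut into such blocks, the trace over $W$ would contribute
the factor $\dim W=p=0$. So some sites must be left over. The next lemma shows
that $p-1$ are enough.

\begin{lemma}\label{lem:tail}
For a chain of $\ell\ge p-1$ sites, $c_\ell=\bra{0^\ell}T(u;\xi)\ket{0^\ell}$ is a
nonzero polynomial in $u,\xi_1,\dots,\xi_\ell$.
\end{lemma}

\begin{proof}
Take the matrix element one site at a time, starting from site $1$. This gives
$c_\ell=\Tr_WY_\ell$, where $Y_0=1$ and
\[
Y_{j}=(u-\xi_j+E_{00})\,Y_{j-1}\,(u+\xi_j+E_{00})+E_{10}Y_{j-1}E_{01}.
\]
Hence $Y_jw_a=y_j(a)w_a$, where the polynomials $y_j$ are given by $y_0=1$ and
\[
y_j(a)=\bigl((u+a)^2-\xi_j^2\bigr)\,y_{j-1}(a)-a(a+1)\,y_{j-1}(a+1).
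\]
By induction, $y_j$ has degree at most $j$ in $a$, and its coefficient of $a^j$ is
$\prod_{i=1}^j(2u-i)$. The sum $\sum_{a\in\FF_p}a^i$ equals $0$ for $0\le i<p-1$ and
$-1$ for $i=p-1$. Therefore $c_{p-1}=-\prod_{i=1}^{p-1}(2u-i)\ne0$. For
$\ell\ge p$, the coefficient of $\xi_\ell^2$ in $c_\ell$ is $-c_{\ell-1}$.
\end{proof}

\subsection{Proof of the lower bound for $Gr(k,n)$, $p$ odd}\label{sec:proof}

If $\alpha=0$ or $\beta=0$, the bound is $1$ and the constants suffice. So let
$\alpha,\beta\ge1$, and write
\[
n=pb+\ell,\qquad p-1\le\ell\le2p-2 .
\]
Cut the first $pb$ sites into $b$ consecutive blocks of length $p$. Call the last
$\ell$ sites the tail.

\smallskip\noindent\textbf{Step 1 (A special value of $\xi$).}
By Lemma~\ref{lem:tail} we can fix the $\ell$ tail parameters in $F$ so that the
transfer matrix $T_{\rm tail}(u)$ of the tail alone has
$c(u):=\bra{0^\ell}T_{\rm tail}(u)\ket{0^\ell}$ not identically zero. Choose
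$\eta_1,\dots,\eta_b\in F$ such that, with $v_g=\wp(\eta_g)$,
\[
c(\eta_g)\ne0,\qquad v_g\ne0,\qquad v_g^2\ne v_h^2\quad(g\ne h).
\]
Give the sites of block $g$ the parameters $\eta_g,\eta_g+1,\dots,\eta_g+p-1$. This
defines a point $\xi^*\in F^n$.

For $S\subset\{1,\dots,b\}$ and $0\le i\le\ell$ define a vector of degree $p|S|+i$,
with entries polynomial in $\xi$:
\[
\psi_{S,i}(\xi)=G_i\prod_{g\in S}B(\eta_g;\xi)\,\ket{0^n}.
\]
The product is taken in any fixed order.

\smallskip\noindent\textbf{Step 2 (The vectors $\psi_{S,i}(\xi^*)$ are independent).}
Let $\mathcal S=\Gamma^{\otimes b}\otimes V^{\otimes\ell}$. Let
$\Pi:\mathcal S\to V^{\otimes b}\otimes V^{\otimes\ell}$ apply $\pi$ to each block,
and let $\sigma_g$ denote $\sigma$ on the $g$-th factor of $V^{\otimes b}$. The
subspace $\mathcal S$ is graded, and $\Pi$ preserves degree if each $\sigma_g$ is
given degree $p$.

At $\xi=\xi^*$, block $g$ contributes to each half of $T$ a product as in
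Lemma~\ref{lem:block}, with $\wp(x)=\wp(u)-v_g$ in the left half and
$\wp(x)=\wp(u)+v_g$ in the right half. Hence $T(u;\xi^*)$ preserves $\mathcal S$.
Since $\sigma_g^2=0$, on $\mathcal S$ we have
\begin{equation}\label{eq:factor}
\Pi\,T(u;\xi^*)=\prod_{g=1}^b\bigl(\wp(u)^2-v_g^2+2\wp(u)\sigma_g\bigr)\cdot
T_{\rm tail}(u)\,\Pi .
\end{equation}
At $u=\eta_g$ the $g$-th factor is $2v_g\sigma_g$, which already has degree $p$. The
components of $T_{\rm tail}$ of negative degree kill $\ket{0^\ell}$. So if
$\psi\in\mathcal S$ and $\Pi\psi\in V^{\otimes b}\otimes\ket{0^\ell}$, the degree
$p$ part of \eqref{eq:factor} reads
\[
\Pi\,B(\eta_g;\xi^*)\psi=2v_g\,c(\eta_g)\prod_{h\ne g}(v_g^2-v_h^2)\cdot\sigma_g\,\Pi\psi .
\]
The scalar is nonzero. By induction, $\Pi\psi_{S,0}(\xi^*)$ is a nonzero multiple of
$\ket S\otimes\ket{0^\ell}$, where $\ket S$ is the indicator word of $S$.

Let $\gamma_i\ne0$ be the sum of all tail words with $i$ ones. By the last claim of
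Lemma~\ref{lem:block}, $\Pi\psi_{S,i}(\xi^*)$ is a nonzero multiple of
$\ket S\otimes\gamma_i$, plus terms $\ket{S'}\otimes\gamma_{i'}$ with
$S'\supsetneq S$. These vectors are independent by triangularity.

\smallskip\noindent\textbf{Step 3 (Counting).}
Put $\rho=k-p\alpha$, $\rho'=n-k-p\beta$ and $N=\binom{\alpha+\beta}{\alpha}$. If
$\rho+\rho'\ge p-1$, then $b=\alpha+\beta$ and $\ell=\rho+\rho'$. The choice
$(|S|,i)=(\alpha,\rho)$ gives $N$ vectors of degree $k$. Otherwise
$b=\alpha+\beta-1$ and $\ell=p+\rho+\rho'$. The choices $(\alpha,\rho)$ and
$(\alpha-1,\rho+p)$ give $\binom b\alpha+\binom b{\alpha-1}=N$ vectors of degree $k$.

\smallskip\noindent\textbf{Step 4 (Return to the Laplacian).}
These $N$ vectors are independent at $\xi^*$, and hence over the field
$F(\xi_1,\dots,\xi_n)$. By \eqref{eq:ker} they lie in the kernel of $X-\kappa$. So in
degree $k$ all minors of $X-\kappa$ of size $r=\binom nk-N+1$ vanish identically.
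By \eqref{eq:lin}, the part of degree $r$ in $\xi$ of such a minor is $(-2\xi_1)^r$
times the corresponding minor of $\Delta$. As $p$ is odd, all these minors of
$\Delta$ vanish in $F$. Thus $h_p(k,n)\ge N$. \qed

\subsection{The wrapped (``affine'') case}

Here $p$ is any prime. Let $P_n$ exchange sites $n$ and $1$, so that the Laplacian
is $\Delta^{\rm aff}=\sum_{i=1}^n(1-P_i)$. Replace $T$ and $X$ by
\begin{align*}
T(u;\xi)&=\Tr_W\bigl[L_1(u+\xi_1)\cdots L_n(u+\xi_n)\bigr],\\
X(\xi)&=R_n(\xi_1-\xi_n)\cdots R_2(\xi_1-\xi_2)\cdot
        R_1(\xi_1-\xi_n)\cdots R_{n-1}(\xi_{n-1}-\xi_n),
\end{align*}
and let $\kappa$ be the eigenvalue of $X$ on $\ket{0^n}$. By cyclicity of the trace,
\eqref{eq:exch} now holds for all $i$ modulo $n$. The factors of $X$ first move
$\xi_n$ leftwards to position $1$. They then move $\xi_1$ rightwards from position
$2$ around to position $1$. This restores $\xi$, so $X$ commutes with $T$. The
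linear part of $X-\kappa$ is $(\xi_n-\xi_1)\Delta^{\rm aff}$.

Lemma~\ref{lem:tail} still holds. Indeed, now
$c_\ell=\sum_{a\in\FF_p}\prod_{j=1}^\ell(u+\xi_j+a)$, so $c_{p-1}=-1$, and the
coefficient of $\xi_\ell$ in $c_\ell$ is $c_{\ell-1}$. In \eqref{eq:factor} the
$g$-th factor becomes $\wp(u)+v_g+\sigma_g$. Choose the $\eta_g$ with
$c(-\eta_g)\ne0$ and with distinct $v_g$, and use $B(-\eta_g;\xi)$ in the definition
of $\psi_{S,i}$. The scalar in Step~2 becomes
$c(-\eta_g)\prod_{h\ne g}(v_h-v_g)\ne0$. The rest of Section~\ref{sec:proof} is
unchanged, with $\xi_n-\xi_1$ in place of $-2\xi_1$. \qed

\section{The upper bound. Cohomology of the Grassmannian}\label{sec:upper}

\textbf{Section outline.} The part of $\Delta$ that raises area is multiplication
by the hyperplane class of the complex Grassmannian. We bound its cokernel by
B\'ezout's inequality.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
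Since $Gr(k,n)\cong Gr(n-k,n)$, it suffices to prove
$h_p(k,n)\le\binom nk/(n-k+1)$. For $k=1$ the graph is a path and $h_p=1$. Let
$k\ge2$ and $F=\overline{\FF}_p$.

Identify the vertices with Young diagrams in the rectangle, and grade by area. Then
$\Delta=D-U-U^{\mathsf T}$, where $D$ is diagonal and $U$ adds a box in all possible
ways. The top homogeneous component of a vector in $\ker\Delta$ lies in $\ker U$.
Hence $h_p(k,n)\le\dim\ker U=\dim\operatorname{coker}U$. By (F1) of
Section~\ref{sec:back},
\[
\operatorname{coker}U\cong F[c_2,\dots,c_k]/(g_{n-k+1},\dots,g_n),
\]
where $\deg c_i=i$ and $g_j$ is the degree $j$ part of $(1+c_2+\dots+c_k)^{-1}$.
Substitute $c_i=y_i^{\,i}$. The ring $F[y]=F[y_2,\dots,y_k]$ is free of rank $k!$
over $F[c_2,\dots,c_k]$. So
\[
k!\,\dim\operatorname{coker}U=\dim F[y]/(g_{n-k+1},\dots,g_n).
\]
This dimension is finite, so the forms $g_j(y)$ have no common zero other than
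$y=0$.

Put $g=g_{n-k+1}$ and $f_j=g_j-\lambda_jg$ for $n-k+2\le j\le n$. A common zero of
the $f_j$ with $g=0$ is the origin. The common zeros with $g\ne0$ form the fiber
over $\lambda$ of the map $(g_j/g)_j$ from an open subset of $F^{k-1}$ to
$F^{k-1}$. For general $\lambda$ this fiber is finite, possibly empty. Then (F2)
gives
\[
k!\,\dim\operatorname{coker}U\le\dim F[y]/(f_{n-k+2},\dots,f_n)
\le n(n-1)\cdots(n-k+2).\qedhere
\]
\end{proof}

\section{The prime $2$. Exact rank, quasi-polynomiality, Kloosterman sums}\label{sec:two}

\subsection{Section outline}

Throughout this section $F=\overline{\FF}_2$. The Laplacian becomes a derivation of
an exterior algebra, and we count its Jordan blocks with eigenvalue $0$.

\textbf{Related works.} Token graphs and exterior powers are well known to agree up
to signs; see \cite{AGRR}, and \cite{CG} for a use of exterior powers in the study
of critical groups. We claim no novelty for this reduction. Lemma~\ref{lem:ext} is
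an auxiliary statement modeled on the theorem of Himstedt and Symonds \cite{HS} for
cyclic $2$-groups. Its exterior square case is covered by Korhonen \cite{Korh}.

\subsection{Exterior powers of one Jordan block}

Let $q\ge2$ be a power of $2$. Consider finite-dimensional modules over
$F[t]/(t^q)$, with $t$ acting on tensor products and exterior powers as a
derivation. The indecomposable modules are the blocks $J_r=F[t]/(t^r)$,
$1\le r\le q$. Write $M\sim M'$ if $M$ and $M'$ agree up to free summands $J_q$.

The ring $F[t]/(t^q)$ is a finite-dimensional Hopf algebra. So free modules are
injective, and the tensor product of a free module with any module is free. Tensor
the sequence $0\to J_{q-1}\to J_q\to J_1\to0$ with $J_r$. Schanuel's lemma then
gives
\begin{equation}\label{eq:shift}
J_{q-1}\otimes J_r\sim J_{q-r}\qquad(1\le r<q).
\end{equation}

\begin{lemma}\label{lem:ext}
The module $\Lambda^iJ_q$ is free for odd $i$. Up to free summands,
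$\Lambda^{2j}J_q$ is a sum of $\binom{q/2}{j}$ copies of $J_{q-1}^{\otimes j}$.
\end{lemma}

\begin{proof}
The operator $\partial=t^{q/2}$ is again a derivation, and $\partial^2=0$. Put
$H(M)=\ker\partial/\operatorname{im}\partial$. Then $\dim H(J_r)=\min(r,q-r)$, so $M$
is free if and only if $H(M)=0$.

As a differential algebra, $\Lambda J_q$ is the tensor product of the exterior
algebras on the pairs $t^a,\,t^{a+q/2}$, for $0\le a<q/2$. The homology of each
factor has basis $1$ and $\omega_a=t^a\wedge t^{a+q/2}$. By the K\"unneth formula,
$H(\Lambda J_q)$ is the exterior algebra on the space $H(\Lambda^2J_q)$ spanned by
the $\omega_a$. In particular the odd exterior powers are free.

A bilinear form on $J_q$ is killed by $t$ exactly when it has the shape
$(x,y)\mapsto\phi(xy)$ with $\phi$ linear. It is alternating exactly when $\phi$
kills the even powers of $t$. So $\Lambda^2J_q$ has $q/2$ blocks. All the binomial
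coefficients $\binom{q-1}{i}$ are odd, so
\[
t^{q-1}(t^a\wedge t^b)=\sum_{i+j=q-1+a+b,\ \ i,j<q}t^i\wedge t^j=0 .
\]
Thus no block is free. Since $\dim\Lambda^2J_q=\frac q2(q-1)$, we get
$\Lambda^2J_q=M_1\oplus\dots\oplus M_{q/2}$ with every $M_a\cong J_{q-1}$.

By the description of $H(\Lambda J_q)$, the multiplication map
$\bigoplus_{|S|=j}\bigotimes_{a\in S}M_a\to\Lambda^{2j}J_q$ induces an isomorphism
on $H$. Add a free module to the source to make the map surjective. By the exact
homology sequence its kernel has $H=0$. So the kernel is free and splits off.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\noindent\textbf{Step 1 (Free fermions).}
Identify the word with ones at $i_1,\dots,i_k$ with
$e_{i_1}\wedge\dots\wedge e_{i_k}\in\Lambda^kF^n$. Consider the derivation that
sends both $e_i$ and $e_{i+1}$ to $e_i+e_{i+1}$ and kills the other $e_j$. In
characteristic $2$ it kills $e_i\wedge e_{i+1}$, so it equals $1-P_i$. Hence
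$\Delta$ is the derivation induced by the Laplacian $A$ of the path on $n$ vertices.

The complex eigenvalues of $A$ are $2-2\cos(\pi s/n)$, $0\le s<n$. Modulo a prime
above $2$ they become the $\theta_s$. Now $\theta_s=\theta_{s'}$ if and only if
$s\equiv\pm s'\pmod m$. So $0$ has multiplicity $\nu$, and there are $(m-1)/2$
nonzero eigenvalues, each of multiplicity $q:=2\nu$. The matrix $A$ is tridiagonal
with nonzero off-diagonal entries, so it has one Jordan block for each eigenvalue.
Let $t$ be the nilpotent part of $A$. Then
\[
F^n=V_0\oplus\bigoplus_{\theta\ne0}V_\theta,\qquad V_0\cong J_\nu,\qquad
V_\theta\cong J_q .
\]

\smallskip\noindent\textbf{Step 2 (The eigenvalue zero).}
On the summand $\Lambda^{i}V_0\otimes\bigotimes_\theta\Lambda^{i_\theta}V_\theta$ of
$\Lambda^kF^n$, the Laplacian acts as $\sum_\theta i_\theta\theta+t$. Let $Z$ be the
sum of the summands with $\sum i_\theta\theta=0$. Then $\dim Z=z(k,n)$, and
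$h_2(k,n)$ is the number of blocks of $Z$. In particular
\begin{equation}\label{eq:sandwich}
z(k,n)/(2\nu)\le h_2(k,n)\le z(k,n).
\end{equation}
Every other summand has some odd $i_\theta$, and so is free by Lemma~\ref{lem:ext}.
Applying that lemma to each $V_\theta$, and using $\frac{m-1}2\cdot\frac q2=\mu$, we
get
\begin{equation}\label{eq:Z}
Z\sim\Lambda^kF^n\sim\bigoplus_{i+2j=k}
\bigl(J_{q-1}^{\otimes j}\otimes\Lambda^iJ_\nu\bigr)^{\oplus\binom\mu j}.
\end{equation}

\smallskip\noindent\textbf{Step 3 (Counting blocks).}
Let $a_i$ be the number of blocks of $\Lambda^iJ_\nu$. We claim that
\begin{equation}\label{eq:ai}
\nu a_i=\binom\nu i+\varepsilon_i .
\end{equation}
This is clear for $\nu=1$. For $\nu\ge2$, apply Lemma~\ref{lem:ext} and
\eqref{eq:shift} with $\nu$ in place of $q$. All blocks of $\Lambda^iJ_\nu$ have size
$\nu$, except that for $i=2j$ there are $\binom{\nu/2}j$ blocks of size $1$ (for $j$
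even) or $\nu-1$ (for $j$ odd). This gives \eqref{eq:ai}.

Put $\delta(M)=q\cdot(\text{number of blocks of }M)-\dim M$. This function is
additive, and $\delta(J_r)=q-r$, so it vanishes on free modules. All blocks of
$\Lambda^iJ_\nu$ have size at most $\nu<q$. By \eqref{eq:shift} and \eqref{eq:ai},
\[
\delta\bigl(J_{q-1}^{\otimes j}\otimes\Lambda^iJ_\nu\bigr)=
\begin{cases}
\binom\nu i,& j\text{ odd},\\[2pt]
2\nu a_i-\binom\nu i=\binom\nu i+2\varepsilon_i,& j\text{ even}.
\end{cases}
\]
Since $2\nu\,h_2(k,n)=z(k,n)+\delta(Z)$, the theorem follows from \eqref{eq:Z}. \qed

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} for $Gr(k,n)$, $p=2$]
Counting only the non-free blocks in \eqref{eq:Z} gives
$h_2(k,n)\ge\sum_{i+2j=k}\binom\mu ja_i$. For odd $n$ the sum is
$\binom{(n-1)/2}{\lfloor k/2\rfloor}$.

For even $n$, Step~3 gives $a_{2j}\ge\binom{\nu/2}j$ and
$a_{2j+1}=\frac1\nu\binom\nu{2j+1}\ge\binom{\nu/2-1}j$. For the last inequality,
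split a set of size $\nu$ into pairs and count the subsets made of $j$ pairs and one
further element. By Vandermonde's identity the sum is at least $\binom{n/2}{k/2}$
for even $k$, and at least $\binom{n/2-1}{(k-1)/2}$ for odd $k$. In all three cases
this is $\binom{\alpha+\beta}\alpha$.
\end{proof}

\subsection{Consequences}

Let $d$ be the least positive integer with $2^d\equiv\pm1\pmod m$ if $m>1$, and let
$d=0$ if $m=1$.

\begin{cor}\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item For all $n\ge2$,
\[
\frac{2^{n-d}}{2n(n+1)}\le h_2(\lfloor n/2\rfloor,n)\le2^{n-d}.
\]
\item For odd $n$,
\[
h_2(k,n)=\frac12\left(z(k,n)+\binom{(n-1)/2}{\lfloor k/2\rfloor}\right).
\]
This equals the lower bound of Theorem~\ref{thm:main} for all $k$ if and only if
$d=(n-1)/2$, as happens for $n=3,5,7,11,13,19,23,29$.
\item Let $n$ be a power of $2$ and $k\le n/2$. Then the minimal number $g$ of
generators of $K(k,n)$ satisfies
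\[
\frac1n\left(\binom nk+\varepsilon_k\right)=h_2(k,n)\le g+1\le\frac1{n-k+1}\binom nk .
\]
For example, $K(4,8)$ needs exactly $13$ generators.
\end{enumerate}
\end{cor}

\begin{proof}
Suppose $m>1$. Since $\theta_s\theta_{s'}=\theta_{s+s'}+\theta_{s-s'}$, the
$\FF_2$-span of the $\theta_s$ is closed under multiplication and is generated by
$\theta_1$. So it is the field $\FF_2(\theta_1)$, which has degree $d$. Hence
$\sum_{k=0}^nz(k,n)=2^{n-d}$. This also holds for $m=1$.

Group the indices $s$ with $\theta_s\ne0$ into $\mu$ pairs with equal values. Sort
the zero-sum sets by the collection $I$ of pairs that they meet exactly once. This
gives
\[
\sum_kz(k,n)y^k=\sum_I(1+y)^\nu(2y)^{|I|}(1+y^2)^{\mu-|I|},
\]
where $I$ runs over the collections whose values sum to zero. The coefficients of
$(1+y)(1+y^2)^r$ are symmetric and unimodal, and multiplication by $1+y$ preserves
this property. So each summand, and hence $z(k,n)$, is largest at
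$k=\lfloor n/2\rfloor$. Now (1) follows from \eqref{eq:sandwich}.

The formula in (2) is Theorem~\ref{thm:two} with $\nu=1$. The term $I=\varnothing$
gives $z(k,n)\ge\binom\mu{\lfloor k/2\rfloor}$. Equality holds for all $k$ exactly
when $2^{n-d}=2^{\mu+1}$, that is, when $d=\mu$.

In (3) we have $\mu=0$ and $z(k,n)=\binom nk$. Apply Theorems~\ref{thm:main}
and~\ref{thm:two}, together with $g+1=\max_ph_p(k,n)$. For $(k,n)=(4,8)$ both bounds
equal $14$.
\end{proof}

In \cite{CP4} diameters and word metrics are conjectured to be quasi-polynomial in
$n$. The lower bound of Theorem~\ref{thm:main} is quasi-polynomial for fixed $k$, and
so is $h_2(2,n)=\lfloor n/2\rfloor$. From three particles on, the exact rank behaves
differently.

\begin{cor}\label{cor:quasi}
For fixed $k\ge3$, the function $n\mapsto h_2(k,n)$ is not eventually
quasi-polynomial.
\end{cor}

\begin{proof}
Suppose it is, with period $2^aP$, where $P$ is odd. Fix an odd prime $l\nmid P$. The
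residue class of $2^a$ modulo $2^aP$ contains infinitely many powers of $2$ and
infinitely many numbers $2^al^e$. Along the powers of $2$ we have
$h_2(k,n)\ge\binom nk/n$, which has order $n^{k-1}$. We show that
$z(k,n)=O(n^{\lfloor k/2\rfloor})$ for $n=2^al^e$. By \eqref{eq:sandwich} this is a
contradiction, since $\lfloor k/2\rfloor<k-1$.

There is an $e_0$ such that, for $e\ge e_0$, the order of $2$ modulo $l^e$ is
$r=l^{e-e_0}$ times its order modulo $l^{e_0}$. Then $1,\zeta,\dots,\zeta^{r-1}$ are
independent over $\FF_2(\zeta^r)$. So if $\sum_{s\in S}(\zeta^s+\zeta^{-s})=0$, none
of the $2k$ exponents $\pm s$ is alone in its class modulo $r$. Thus each $s\in S$ is
congruent modulo $r$ to $0$, or to $\pm s'$ for another $s'\in S$. Hence $S$ meets at
most $\lfloor k/2\rfloor$ of the nonzero classes modulo $r$, taken up to sign. Each
class has a bounded number of elements in $\{0,\dots,n-1\}$, because $n/r$ does not
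depend on $e$. The estimate follows.
\end{proof}

For $n=2^e-1$ the numbers $z(k,n)$ are given by moments of Kloosterman sums. Here is
the case $k=5$.

\begin{cor}\label{cor:kl}
Let $Q=2^e\ge8$, $\epsilon=(-1)^e$ and $C_e=(1+\sqrt{-15})^e+(1-\sqrt{-15})^e$. Then
\[
240\,h_2(5,Q-1)=Q^4-15Q^3+(100-6\epsilon)Q^2+(30\epsilon-315)Q+368+C_e .
\]
Thus $K(5,7)$, $K(5,15)$ and $K(5,31)$ have $2$-ranks $2$, $100$ and $2736$.
\end{cor}

\begin{proof}
Put $n=Q-1$ and $\chi(x)=(-1)^{\Tr_{\FF_Q/\FF_2}x}$. By orthogonality of characters,
$Q\,z(5,n)$ is the sum over $a\in\FF_Q$ of the fifth elementary symmetric function of
the $n$ signs $\chi(a\theta_s)$. For $n$ signs with sum $\Sigma$, Newton's identities
show that this function equals
\[
\tfrac1{120}\bigl(\Sigma^5-(10n-20)\Sigma^3+(15n^2-50n+24)\Sigma\bigr).
\]
For $a=0$ we have $\Sigma=n$. For $a\ne0$ we have
$\Sigma=\sum_{x\ne0}\chi(x+a^2/x)$, and $a\mapsto a^2$ permutes $\FF_Q^\times$.
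Substituting the moments from (F3) gives
\[
120\,z(5,n)=Q^4-15Q^3+(85-6\epsilon)Q^2+(30\epsilon-225)Q+248+C_e .
\]
Now apply Corollary~\ref{cor:sharp}(2).
\end{proof}

\textbf{Open questions.} For a fixed odd prime $p$, is
$h_p(\lfloor n/2\rfloor,n)=2^{n/p+o(n)}$ for infinitely many $n$? For the multiset
graphs $S_n/(S_{\lambda_1}\times\dots\times S_{\lambda_r})$, does the lower bound
hold with the multinomial coefficient of the numbers $\lfloor\lambda_i/p\rfloor$?

\section{Reminder. Background and related works}\label{sec:back}

\subsection{Sandpile groups and token graphs}

The cokernel of the integer Laplacian of a finite connected graph is $\ZZ\oplus K$.
The finite group $K$ is the sandpile (or critical) group, and its order is the
number of spanning trees \cite{Biggs}. Its $p$-rank $\dim K/pK$ is one less than the
nullity of the Laplacian modulo $p$. Its minimal number of generators is the largest
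of the $p$-ranks.

The graphs $Gr(k,n)$ and $Gr^{\rm aff}(k,n)$ are the $k$-token graphs of a path and
of a cycle. For $k=2$ the first is a quarter Aztec diamond with two pendant edges.
Its number of spanning trees is known exactly; see \cite{Knuth} and the account in
\cite{CP4}. The recent preprint \cite{CG} studies critical groups of token graphs and
their numbers of generators. In particular it treats two tokens on a path, using
planar duality and the exterior square. We claim nothing new for $k=2$.

\subsection{Results quoted in the proofs}

\begin{enumerate}
\item[(F1)] \emph{Cohomology of the Grassmannian} \cite[Ch.~14]{Ful}. Over any field
$F$, the cohomology ring of the Grassmannian of $k$-planes in $\mathbb C^n$ is the
quotient of $F[c_1,\dots,c_k]$, where $\deg c_i=i$, by the parts of degrees
$n-k+1,\dots,n$ of $(1+c_1+\dots+c_k)^{-1}$. It has the Schubert basis, indexed by
Young diagrams in the $k\times(n-k)$ rectangle. By Pieri's rule, multiplication by
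$c_1$ adds a box in all possible ways, up to a global sign.

\item[(F2)] \emph{B\'ezout's inequality} \cite[Ch.~12]{Ful}. If $r$ polynomials in $r$
variables over an algebraically closed field have finitely many common zeros, then
the quotient ring has dimension at most the product of their degrees.

\item[(F3)] \emph{Moments of Kloosterman sums} \cite{Moi}. In the notation of
Corollary~\ref{cor:kl}, put
$M_j=\sum_{a\in\FF_Q^\times}\bigl(\sum_{x\in\FF_Q^\times}\chi(x+a/x)\bigr)^j$. Then
\[
M_1=1,\qquad M_3=\epsilon Q^2+2Q+1,\qquad M_5=QC_e+4\epsilon Q^3+5Q^2+4Q+1 .
\]
\end{enumerate}

\end{document}
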